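\documentclass[onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\T{\mathbb{T}}
\def\rP{\mathbb{P}}
\def\sU{{\mathsf U}}
\def\A{{\mathcal A}}
\def\rej{\mathrm{rej}}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\begin{document}

\title{Worst-Case Convergence of Finite Models of Two-Agent Polyhedral Static Teams: Logarithmic for Scalar Observations, Noncomputable Otherwise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether one can tell how finely the observations of a team must be quantized for the resulting finite model to be nearly optimal. We study static teams with two agents, finite action sets, and a finite description: the observations are uniformly distributed on a simplex drawn from a finite list, the cost depends on this simplex and on the actions, and all data are algebraic numbers. For these \emph{polyhedral} teams, the finite models converge by a theorem of Saldi, Y\"uksel, and Linder. We show that the worst-case speed is determined by the dimensions of the observations. If both are scalar, the error with $n$ levels is at most $C/\log n$ for a computable constant $C$, and this order cannot be improved. If one observation is allowed to be planar, then no algorithm finds a sufficient $n$, and there is a single team whose finite models converge more slowly than every computable rate. The negative results use one quadratic irrational. With rational data, they hold for observations of dimensions three and two.
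\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of teams, which goes back to Marschak \cite{Mar55} and Radner \cite{Rad62}, deals with agents who share an objective but not their information. Since Witsenhausen's counterexample \cite{Wit68}, it has been understood that even very small teams may have to be solved numerically.

A general justification for doing so was given by Saldi, Y\"uksel, and Linder \cite{SYL17}; see also \cite{SaYu22}. They proved that finite models obtained by quantization have optimal costs converging to that of the original team. For static teams with compact observation spaces and bounded continuous cost, their theorem needs no assumption at all on the observation channels. Thus, for each $\varepsilon>0$, some finite model yields an $\varepsilon$-optimal policy. The proof passes through Lusin's theorem and does not say which one.

Our aim is to determine when the right finite model can be identified from the description of the team. To keep the difficulty from being hidden in that description, we use teams of a very elementary kind. There are two agents and finitely many actions, and the law of the observations is a finite mixture of uniform distributions on simplices. Such laws arise, for instance, when one agent sees a uniformly distributed state and the other sees it through one of several piecewise affine sensors, without knowing which.

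The quantitative results we are aware of concern other settings. In \cite{GSG12}, error bounds are derived for static teams under conditions that make an optimal policy smooth. For Witsenhausen's counterexample at its standard parameters, the optimal cost has recently been certified to high accuracy \cite{QSDL26}. Teams that are already finite are NP-hard to solve \cite{TsAt85,Ols19}, but admit linear programming approximations with explicit error \cite{SKRC19}. Singular observation laws are known to obstruct the existence of equilibria in Bayesian games \cite{HeLe17}.

Undecidability of approximation is known for partially observed problems with an infinite horizon \cite{MHC03}, for finite games with entangled players \cite{JNVWY20}, and for tests on finite permutation actions \cite{BCV25}. Our agents are classical and act once. In \cite{AFR19}, a computable joint law with a noncomputable conditional law is built by writing the halting times of all Turing machines into the law. In our teams, the law and all its conditionals are explicit, and the difficulty comes only from decentralization. The form of Theorem~\ref{thm:vector}(a) below is modeled on the characterization of entropies of shifts of finite type by Hochman and Meyerovitch \cite{HoMe10}.

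We note that the proofs borrow several ideas. The scalar result is a quantitative use of the hyperfiniteness of amenable actions \cite{CFW81}. It combines F{\o}lner sets of exponential size, as in \cite{PiSa03}, with Broder's minimum-rank sampling \cite{Bro97}. The matching example uses the sliding-window minimum of \cite{SWA03}. The negative results use the linearity test of \cite{BLR93} with the Fourier analysis of \cite{BCHKS96}, the evenly spaced test of \cite{RuSu96}, and the two-prover simulation of \cite{FRS94}. The bracket quadratics that we test are familiar from higher-order Fourier analysis \cite{GrTa08}, and first-order theories of such generalized polynomials are studied in \cite{Kon24}. The step that appears to be new is a test of an exact quadratic relation between unbounded integers which reads seven values of a finite-valued function of one real variable.

{\bf Contributions.} For two-agent polyhedral teams with algebraic data, we prove the following. (i) If both observations are scalar, uniform quantization with $n$ levels loses $O(1/\log n)$, with a computable constant, and a team with binary actions attains this order. (ii) With one planar and one scalar observation, every nonnegative upper semicomputable number is an optimal cost. Consequently, no algorithm finds a sufficient number of levels, and one fixed team has no computable rate of convergence. Together, (i) and (ii) settle every pair of observation dimensions. The laws in (ii) are singular, and we make no claim about Witsenhausen's counterexample or the Gaussian relay channel.

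Section~\ref{sec:model} introduces the model. Scalar observations are treated in Section~\ref{sec:scalar}. Section~\ref{sec:test} develops the arithmetic test, and Section~\ref{sec:vector} turns it into a team and states the classification. Open cases are listed in Section~\ref{sec:conc}.

\section{Polyhedral Static Teams and their Finite Models}\label{sec:model}

\begin{definition}\label{def:team}
A \emph{polyhedral team of type $(d_1,d_2)$} consists of finite action sets $\sU^1,\sU^2$ and finitely many \emph{scenarios} $(p_j,\Delta_j,c_j)$. Here $(p_j)$ is a probability vector, $\Delta_j\subset[0,1]^{d_1}\times[0,1]^{d_2}$ is a simplex of any dimension, and $c_j:\sU^1\times\sU^2\to\Q\cap[0,\infty)$. The \emph{data}, by which we mean the $p_j$ and the coordinates of the vertices, are real algebraic numbers.
\end{definition}

Nature selects $j$ with probability $p_j$ and then a uniform point $(y^1,y^2)$ of $\Delta_j$. Agent~$i$ observes only $y^i$ and applies a Borel policy $\gamma^i:[0,1]^{d_i}\to\sU^i$. For $\underline\gamma=(\gamma^1,\gamma^2)$, we put
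\[
J(\underline\gamma)\coloneqq E\bigl[c_j(\gamma^1(y^1),\gamma^2(y^2))\bigr],\qquad J^*\coloneqq\inf_{\underline\gamma}J(\underline\gamma),\qquad c_{\max}\coloneqq\max_{j,u^1,u^2}c_j(u^1,u^2).
\]

The uniform quantizer with $n$ levels divides each coordinate into the intervals $[k/n,(k+1)/n)$, with the last one closed. Let ${\bf\Gamma}_n$ be the set of policies that are constant on the resulting cells. The optimal cost of the $n$th finite model is
\[
J_n^*\coloneqq\min_{\underline\gamma\in{\bf\Gamma}_n}J(\underline\gamma)\ \ge\ J^*.
\]
The probability of a pair of cells in a given scenario is a ratio of volumes of polytopes with algebraic vertices. Hence $J_n^*$ is an algebraic number that can be computed exactly from the team and $n$.

\begin{definition}
A real number is \emph{computable} if an algorithm approximates it to any requested accuracy. It is \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals. A \emph{computable rate} is a computable nonincreasing sequence of positive rationals that tends to zero.
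\end{definition}

\subsection{Auxiliary Results}

We rely on three known theorems. The first is the asymptotic optimality of quantized policies.

\begin{theorem}[{\cite[Section III-A]{SYL17}}]\label{thm:syl}
For every polyhedral team, $J_n^*\to J^*$.
\end{theorem}

The result in \cite{SYL17} assumes compact observation spaces, convex action sets, and a bounded cost that is continuous in the observations and actions for each state. To apply it, take $(j,y^1,y^2)$ as the state, replace $\sU^i$ by the set of probability vectors on $\sU^i$, and extend $c_j$ bilinearly. Neither $J^*$ nor $J_n^*$ changes, since each agent in turn can pass to a pure best response.

The second theorem is the solution of Hilbert's tenth problem by Davis, Putnam, Robinson, and Matiyasevich.

\begin{theorem}[\cite{Mat93}]\label{thm:mrdp}
From a program enumerating a set $A\subset\Z^2$, one can compute an integer polynomial $H$ such that $(q,w)\in A$ if and only if $H(q,w,z_1,\ldots,z_k)=0$ for some integers $z_1,\ldots,z_k$.
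\end{theorem}

The third combines the randomness of Chaitin's number $\Omega$ with Solovay's characterization of randomness. One may take $\rho_0=(2-\Omega)/16$.

\begin{theorem}[{\cite[Chapter 6]{DoHi10}}]\label{thm:omega}
There is an upper semicomputable $\rho_0\in[1/16,1/8]$ that belongs to only finitely many members of any computable sequence of rational intervals of finite total length. In particular, $\rho_0$ is not computable.
\end{theorem}

\section{Approximation of Teams with Scalar Observations}\label{sec:scalar}

In this section $d_1=d_2=1$. Each $\Delta_j$ is then a point, a segment parallel to an axis, a slanted segment, or a triangle. Let $\A$ be the finite set of coordinates of all vertices. Let $\phi_\ell(y)=\lambda_\ell y+\beta_\ell$, $\ell=1,\ldots,r$, be invertible affine maps with algebraic coefficients whose graphs contain the slanted segments. Constants in $O(\cdot)$ depend only on the simplices, and each can be computed from them.

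\subsection{A Random Quantizer that Nearly Preserves the Observation Law}

We shall construct a quantizer that commutes with the maps $\phi_\ell$ most of the time. For a set $G$ of maps, write $G\phi\coloneqq\{g\circ\phi:g\in G\}$ and $G^+\coloneqq G\cup\bigcup_\ell G\phi_\ell$.

\begin{lemma}\label{lem:folner}
For each integer $R\ge1$, there are a nonempty finite set $G$ of affine maps of $\R$ and a number $M$ with $R\le M\le 2^{O(R)}$ such that:
\begin{itemize}
\item[(a)] $|G|\le M$, and every slope in $G$ has absolute value in $[1/M,M]$;
\item[(b)] $|G\,\triangle\,G\phi_\ell|=O(|G|/R)$ for each $\ell$;
\item[(c)] among the maps in $G^+$, distinct slopes differ by at least $1/M$, and so do distinct intercepts.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a real algebraic integer $\vartheta$, of degree $d$, such that $\Q(\vartheta)$ contains all $\lambda_\ell$ and $\beta_\ell$. Say that a number has size at most $H$ if it equals $q^{-1}\sum_{i<d}n_i\vartheta^i$ with integers $1\le q\le H$ and $|n_i|\le H$. Sums, differences, and products of two numbers of sizes $H$ and $H'$ have size $O(HH')$. A nonzero number of size at most $H$ has absolute value between $1/O(H^d)$ and $O(H)$. Indeed, all conjugates of its numerator are $O(H)$, and their product is a nonzero integer.

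Let $\Lambda_k\coloneqq\{\prod_\ell\lambda_\ell^{n_\ell}:n_\ell\in\Z,\ |n_\ell|\le k\}$. The set $\Lambda_{2R}$ is covered by $2^r$ dilates of $\Lambda_R$. Hence some $k$ with $R\le k<2R$ satisfies
\[
|\Lambda_{k+1}\setminus\Lambda_k|\le 2^r|\Lambda_k|/R .
\]
Each number $\lambda\beta_\ell$ with $\lambda\in\Lambda_k$ is a product of $O(R)$ factors from a fixed finite set. These numbers can therefore be written with a common denominator $q\le2^{O(R)}$ and with coefficients $|n_i|\le H$, for a positive integer $H\le2^{O(R)}$. Put
\[
B\coloneqq\Bigl\{q^{-1}\sum_{i<d}n_i\vartheta^i:n_i\in\Z,\ 0\le n_i<RH\Bigr\},\qquad G\coloneqq\{y\mapsto\lambda y+t:\lambda\in\Lambda_k,\ t\in B\}.
\]
Composition with $\phi_\ell$ sends $(\lambda,t)$ to $(\lambda\lambda_\ell,t+\lambda\beta_\ell)$. The result leaves $G$ for a fraction at most $(2^r+d)/R$ of the pairs. Since $|G\phi_\ell|=|G|$, this gives (b). Finally, $|G|\le2^{O(R)}$, and all slopes and intercepts in $G^+$, as well as their differences, have size $2^{O(R)}$. This gives (a) and (c).
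\end{proof}

\begin{proposition}\label{prop:quant}
For each integer $R\ge1$, there is a random map $Q:[0,1]\to\R$ such that:
\begin{itemize}
\item[(a)] $Q$ is constant on every interval that avoids a fixed set of $2^{O(R)}$ break points, which includes $\A$;
\item[(b)] for each $j$, if $(y,y')$ is uniform on $\Delta_j$ and independent of $Q$, then the laws of $(Q(y),Q(y'))$ and $(y,y')$ are within $O(1/R)$ in total variation.
\end{itemize}
\end{proposition}

\begin{proof}
Take $G$ and $M$ from Lemma~\ref{lem:folner}, and divide $\R$ into half-open \emph{bins} of length $\delta\coloneqq M^{-4}$. Give each bin $I$ a rank, uniform on $[0,1]$, and a sample point $\xi_I$, uniform on $I$, all independently. For $y\in[0,1]$, let $g_y$ be the map $g\in G$ for which the bin containing $g(y)$ has the least rank, with ties broken by a fixed order. Call this bin $I(y)$, and define
\[
Q(y)\coloneqq g_y^{-1}(\xi_{I(y)})\quad\text{for } y\notin\A,\qquad Q(y)\coloneqq y\quad\text{for } y\in\A .
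\]
The break points are the points of $\A$ and those at which some $g(y)$ meets the boundary of a bin. There are at most $|\A|+M(M/\delta+1)$ of them, which proves (a).

Call $y$ \emph{separated} if the points $g(y)$, $g\in G^+$, lie in distinct bins. By Lemma~\ref{lem:folner}(c), two distinct maps with the same slope never share a bin. Two maps with different slopes share a bin on a set of length at most $2M\delta$. So the points that are not separated have total length $O(M^3\delta)=O(1/R)$.

For a separated $y\notin\A$, the variable $Q(y)$ has the following law $\kappa_y$: choose $g\in G$ uniformly, and then choose a uniform point in the preimage under $g$ of the bin of $g(y)$. For each fixed $g$, this resamples $y$ within a partition of $\R$ into intervals of length at most $M\delta$. Such resampling changes the uniform law on a fixed interval by $O(M\delta)$, since only the pieces containing an endpoint matter. Hence, if $y$ is uniform on a nondegenerate projection of some $\Delta_j$, the laws of $Q(y)$ and $y$ are within $O(1/R)$. As $Q$ fixes $\A$, this proves (b) for points and for segments parallel to an axis.

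Let $\Delta_j$ be a triangle. Outside a set of area $O(M^3\delta)$, both $y$ and $y'$ are separated and no $g(y)$ shares a bin with any $g'(y')$, where $g,g'\in G$. For such a pair, $(Q(y),Q(y'))$ has law $\kappa_y\otimes\kappa_{y'}$. For fixed $g$ and $g'$, this law resamples $(y,y')$ within a grid of rectangles with sides at most $M\delta$. Only the rectangles meeting the boundary of the triangle matter, and their area is $O(M\delta)$. So (b) holds.

Finally, let $\Delta_j$ be a slanted segment, so that $y'=\phi_\ell(y)$. The bins examined for $y'$ are those of the points $g(y)$ with $g\in G\phi_\ell$. Suppose that $y$ is separated and $y,y'\notin\A$. By Lemma~\ref{lem:folner}(b), the least rank over $G\cup G\phi_\ell$ is attained in $G\cap G\phi_\ell$ with probability $1-O(1/R)$. On this event, $I(y)=I(y')$ and $g_y=g_{y'}\circ\phi_\ell$, so $Q(y')=\phi_\ell(Q(y))$. Since the laws of $Q(y)$ and $y$ are within $O(1/R)$, (b) follows.
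\end{proof}

\subsection{The Rate of Convergence}

The next example shows that convergence can be slow even with scalar observations.

\begin{proposition}\label{prop:lower}
Let the actions be binary and let $y^1$ be uniform on $[0,1]$. With probability $1/2$, let $y^2=y^1$ and let the cost be $1_{\{u^1\ne u^2\}}$. Otherwise, let $y^2=2y^1\bmod1$ and let the cost be $1_{\{u^1=u^2\}}$. Then $J^*=0$, while $J_n^*\ge1/(8\log_2n+40)$ for all $n$.
\end{proposition}

\begin{proof}
Write $Ty\coloneqq2y\bmod1$. Let both agents output the parity of the index $k\in\{0,\ldots,N-1\}$ that minimizes $T^ky$, where $y$ is their observation. A cost is incurred only if the minimum of $T^ky^1$ over $0\le k\le N$ is attained at $k=0$ or $k=N$. For any $t>0$, this has probability at most $2t+\rP(\min_{k\le N}T^ky^1\ge t)$. The last term tends to zero as $N\to\infty$, because almost every binary expansion has arbitrarily long runs of zeros. Hence $J^*=0$.

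For $\underline\gamma\in{\bf\Gamma}_n$, the set $Y\coloneqq\{y\in[0,1):\gamma^2(y)=\gamma^2(Ty)\}$ is a union of at most $2n$ intervals. If $y^1\in Y$, one of the two cases has cost $1$, so $J(\underline\gamma)\ge\rP(y^1\in Y)/2$. Let $m$ be the least odd integer with $m\ge2\log_2n+8$. The map $T$ permutes the points $k/(2^m-1)$ of $[0,1)$ in cycles whose lengths divide $m$. Each cycle is odd and therefore meets $Y$. Thus $Y$ contains a fraction at least $1/m$ of these equally spaced points, and
\[
\rP(y^1\in Y)\ge\frac1m-\frac{2n}{2^m-1}\ge\frac1{2m},
\]
where we used $2^m\ge16nm$. The bound follows from $m\le2\log_2n+10$.
\end{proof}

We can now show that no scalar team is worse than this example.

\begin{theorem}\label{thm:scalar}
For every polyhedral team of type $(1,1)$, there is a constant $C$, computable from the simplices alone, such that
\[
0\le J_n^*-J^*\le\frac{C\,c_{\max}}{\log n}\qquad\text{for all } n\ge2 .
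\]
The order $1/\log n$ cannot be improved over this class, even for binary actions and rational data.
\end{theorem}

\begin{proof}
Fix $\underline\gamma$ and extend both policies to $\R$ by a constant. By Proposition~\ref{prop:quant}(b), the average over $Q$ of $J(\gamma^1\circ Q,\gamma^2\circ Q)$ is at most $J(\underline\gamma)+O(c_{\max}/R)$. Fix a realization of $Q$ that satisfies this bound. It has at most $2^{C_1R}$ break points, for a computable integer $C_1$.

Let $n$ be so large that distinct points of $\A$ lie in distinct quantizer cells. On a cell containing a point of $\A$, let Agent~$i$ use the value of $\gamma^i\circ Q$ at that point. On any other cell, let it use the value at the midpoint. This policy belongs to ${\bf\Gamma}_n$. It agrees with $\gamma^i\circ Q$ on $\A$ and outside a set of length $2^{C_1R}/n$. Away from $\A$, the law of each observation has a density bounded by $O(1)$. Taking the infimum over $\underline\gamma$, we obtain
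\[
J_n^*\le J^*+c_{\max}\,O\Bigl(\frac1R+\frac{2^{C_1R}}n\Bigr).
\]
Now choose $R=\lfloor(\log_2n)/(2C_1)\rfloor$. The finitely many small $n$ are covered by $J_n^*\le c_{\max}$. The last assertion is Proposition~\ref{prop:lower}.
\end{proof}

\section{An Arithmetic Test for Functions of One Variable}\label{sec:test}

In this section, we prepare the negative results. An integer $\alpha$ will be stored as the frequency of the function $a\mapsto\alpha a\bmod1$, rounded to a fixed finite alphabet. Sums of frequencies are easy to check. Products will be obtained from a shift by an irrational number $\sigma\in(0,1/4)$.

For $x\in\R$, write $x=[x]+\langle x\rangle$ with $[x]\in\Z$ and $\langle x\rangle\in[-1/2,1/2)$. For vectors, this notation applies to each coordinate. Let $\|x\|\coloneqq|\langle x\rangle|$ and $e(x)\coloneqq\exp(2\pi\sqrt{-1}\,x)$. We identify $\T\coloneqq\R/\Z$ with $[0,1)$, and $\equiv$ denotes congruence modulo $1$. For $x,x'\in\R^2$, put $x\wedge x'\coloneqq x_1x_2'-x_2x_1'$.

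\subsection{Systems of Sums and Determinants}

A \emph{system} has finitely many unknowns $v_i=(\alpha_i,m_i)\in\Z^2$. It consists of the equation $\alpha_1=1$ and finitely many equations of the forms
\[
\alpha_k=\alpha_i+\alpha_j\quad\text{(sum)},\qquad\qquad\alpha_k=v_i\wedge v_j\quad\text{(determinant)}.
\]
A solution is \emph{exact} if $m_i=[\sigma\alpha_i]$ for all $i$. It is \emph{weak} if $m_1=0$ and $|\sigma\alpha_i-m_i|\le1$ for all $i$. Exact solutions are weak. The \emph{value} of a solution is $\theta\coloneqq\sigma\alpha_2-m_2$.

\begin{lemma}\label{lem:system}
Let $\rho\in[1/16,1/8]$ be the infimum of a computable sequence of rationals. From a program for this sequence, one can compute a system such that, for every irrational $\sigma\in(0,1/4)$:
\begin{itemize}
\item[(a)] every weak solution has its value in $(\rho,1/4)$;
\item[(b)] the infimum of the values of exact solutions is $\rho$.
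\end{itemize}
\end{lemma}

\begin{proof}
The equation $\alpha_k=\alpha_k+\alpha_k$ supplies the constant $0$. Since $v_1=(1,0)$, the equation $\alpha_k=v_1\wedge v_i$ copies $m_i$ into a first coordinate. To impose a product $\alpha_k=\alpha_i\alpha_j$, introduce four new unknowns $u,u',x,x'\in\Z^2$ and require
\[
u\wedge u'=1,\quad u\wedge x=0,\quad x\wedge u'=\alpha_i,\quad x'\wedge u'=0,\quad u\wedge x'=\alpha_j,\quad x\wedge x'=\alpha_k .
\]
The first five equations force $x=\alpha_iu$ and $x'=\alpha_ju'$, so the sixth gives the product. Conversely, suppose that the product holds. Let $u$ and $u'$ be the (denominator, numerator) pairs of two consecutive continued fraction convergents of $\sigma$, ordered so that $u\wedge u'=1$. If the convergents are late enough, each of $u,u',\alpha_iu,\alpha_ju'$ has the form $(\alpha,[\sigma\alpha])$. Thus any polynomial equation among the coordinates can be imposed on weak solutions, and any exact assignment satisfying it extends to the auxiliary unknowns exactly.

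The set
\[
A\coloneqq\Bigl\{(q,w)\in\Z^2:\ q\ge1,\ \ \rho<\frac{w-1}q,\ \ \frac{w+1}q<\frac14\Bigr\}
\]
can be enumerated. By Theorem~\ref{thm:mrdp}, we can therefore write a system, not depending on $\sigma$, that imposes
\[
\alpha_3=q\alpha_2,\qquad w=m_3-qm_2,\qquad(q,w)\in A .
\]
In a weak solution, $|w-q\theta|=|m_3-\sigma\alpha_3|\le1$, which gives (a). Conversely, every $\alpha_2$ with $\langle\sigma\alpha_2\rangle\in(\rho,1/4)$ extends to an exact solution when $q$ is taken large. The numbers $\langle\sigma\alpha_2\rangle$ are dense in $[-1/2,1/2)$, which gives (b).
\end{proof}

\subsection{Two Identities for Bracket Quadratics}

For $\nu\in\Z^2$, define $N_\nu(a)\coloneqq\langle a\nu\rangle\wedge(a\nu)$. We have $N_\nu(a+1)-N_\nu(a)=-[a\nu]\wedge\nu\in\Z$, so $N_\nu$ defines a map from $\T$ to $\T$. For vectors in $\R^2$, define the polynomials
\begin{align*}
P(p_0,p_1,p_2,p_3)&\coloneqq2\,p_0\wedge p_1-p_0\wedge p_2-p_1\wedge p_3+2\,p_2\wedge p_3,\\
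S(p,s,p')&\coloneqq p\wedge s+p'\wedge(p+s).
\end{align*}
The first identity below allows $N_\nu$ to be recognized from fractional parts alone. The second shows that shifting $N_\nu$ produces a frequency equal to twice a determinant.

\begin{lemma}\label{lem:bracket}
Let $\nu,m\in\Z^2$ and $a,b\in\R$. With $p_\ell\coloneqq\langle(a+\ell b)\nu\rangle$ and $s\coloneqq\sigma\nu-m$, we have
\begin{align}
N_\nu(a)-3N_\nu(a+b)+3N_\nu(a+2b)-N_\nu(a+3b)&\equiv P(p_0,p_1,p_2,p_3),\label{eq:prog}\\
N_\nu(a+\sigma)-N_\nu(a)-s\wedge(\sigma\nu)&\equiv2(\nu\wedge m)\,a+S\bigl(\langle a\nu\rangle,s,\langle(a+\sigma)\nu\rangle\bigr).\label{eq:shift}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $x,x'$ are real multiples of $\nu$ and that $x-p,\,x'-p'\in\Z^2$. Expanding the integer $(x-p)\wedge(x'-p')$ and using $x\wedge x'=0$ gives
\begin{equation}\label{eq:basic}
p\wedge x'-p'\wedge x\equiv p\wedge p' .
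\end{equation}
Put $x_\ell\coloneqq(a+\ell b)\nu$. Applying \eqref{eq:basic} to the four terms of $P$ yields
\[
P\equiv p_0\wedge(2x_1-x_2)-p_1\wedge(2x_0+x_3)+p_2\wedge(x_0+2x_3)-p_3\wedge(2x_2-x_1).
\]
The four vectors in parentheses are $x_0$, $3x_1$, $3x_2$, and $x_3$. This is \eqref{eq:prog}.

For \eqref{eq:shift}, put $x\coloneqq a\nu$, $z\coloneqq\sigma\nu$, $p\coloneqq\langle x\rangle$, and $p'\coloneqq\langle x+z\rangle$. Two applications of \eqref{eq:basic} give
\begin{align*}
N_\nu(a+\sigma)=p'\wedge x+p'\wedge z&\equiv(p+s)\wedge(x+z)+p'\wedge(p+s)\\
&=N_\nu(a)+s\wedge z+p\wedge z+s\wedge x+p'\wedge(p+s).
\end{align*}
A third application gives $p\wedge z\equiv s\wedge x+p\wedge s$. It remains to note that $s\wedge x=(\nu\wedge m)\,a$.
\end{proof}

\subsection{The Test and its Soundness}

The test has two parameters, a small rational $\eta>0$ and a large integer $K$. Let $\Sigma\coloneqq K^{-1}\Z\cap[-1/2,1/2]$. A \emph{table} for a system consists of a Borel function $f_i:\T\to\Sigma$ for each unknown and a Borel function $F:\T\to\Sigma$ for each determinant equation. Given $(a,b)\in\T^2$, the test reads the table at the seven points
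\begin{equation}\label{eq:points}
(z_1,\ldots,z_7)\coloneqq(a,\ a+\sigma,\ \sigma,\ b,\ a+b,\ a+2b,\ a+3b)\bmod1 .
\end{equation}
It accepts if $\|X\|\le\eta/2$ for each of the following expressions $X$. For every unknown, these are
\begin{align}
&f_i(a)+f_i(b)-f_i(a+b),\tag{T1}\\
&f_i(a)+f_i(\sigma)-f_i(a+\sigma).\tag{T2}
\end{align}
For the equation $\alpha_1=1$ and for every sum equation, they are, respectively,
\begin{equation}
f_1(a)-a\qquad\text{and}\qquad f_i(a)+f_j(a)-f_k(a).\tag{T3}
\end{equation}
For every equation $\alpha_k=v_i\wedge v_j$, with its function $F$ and with ${\bf f}\coloneqq(f_i,f_j)$, they are
\begin{align}
&F(a)-3F(a+b)+3F(a+2b)-F(a+3b)-P\bigl({\bf f}(a),{\bf f}(a+b),{\bf f}(a+2b),{\bf f}(a+3b)\bigr),\tag{T4}\\
&F(a+\sigma)-F(a)-F(\sigma)-2f_k(a)-S\bigl({\bf f}(a),{\bf f}(\sigma),{\bf f}(a+\sigma)\bigr).\tag{T5}
\end{align}
From now on, $a$ and $b$ are independent and uniform on $\T$. Let $\rej$ be the probability that the table is rejected, and define its \emph{displacement} by
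\[
D\coloneqq E\,\|f_2(a+\sigma)-f_2(a)\| .
\]

\begin{proposition}\label{prop:test}
There are absolute constants $\eta$ and $K$ such that, for every system given by Lemma~\ref{lem:system} and every irrational $\sigma\in(0,1/4)$:
\begin{itemize}
\item[(a)] each exact solution of value $\theta$ gives a table with $\rej=0$ and $D=\theta$;
\item[(b)] every table satisfies $D\ge\rho-\rej/\eta$.
\end{itemize}
\end{proposition}

\begin{proof}
We first prove (b) for all sufficiently small $\eta$ and every $K$. All constants in this proof are absolute. Since the test makes all its checks at once, they do not depend on the size of the system. If $\rej>\eta$, the right side of (b) is negative. So assume that $\rej\le\eta$. Then $E\|X\|\le\eta$ for every expression $X$ in (T1)--(T5).

\emph{Step 1: the frequencies.} Let $g\coloneqq e(f_i)$, with Fourier coefficients $\hat g(\alpha)$. By (T1),
\[
\sum_{\alpha\in\Z}|\hat g(\alpha)|^2\,\mathrm{Re}\,\hat g(\alpha)=\mathrm{Re}\,E\bigl[g(a)g(b)\overline{g(a+b)}\bigr]\ge1-2\pi\eta .
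\]
The weights $|\hat g(\alpha)|^2$ sum to one, so $\mathrm{Re}\,\hat g(\alpha_i)\ge1-2\pi\eta$ for some integer $\alpha_i$. Since $1-\cos2\pi x\ge8\|x\|^2$, we obtain
\begin{equation}\label{eq:blr}
E\,\|f_i(a)-\alpha_ia\|^2\le\eta .
\end{equation}
The real number $|f_i(a)-\langle\alpha_ia\rangle|$ is at most $1$. It equals $\|f_i(a)-\alpha_ia\|$ unless the latter is at least $\eta^{1/4}$ or $\|\alpha_ia\|\ge1/2-\eta^{1/4}$. These two events have total probability at most $\eta^{1/2}+2\eta^{1/4}$, also when $\alpha_i=0$. Hence
\begin{equation}\label{eq:real}
E\,|f_i(a)-\langle\alpha_ia\rangle|\le4\eta^{1/4}.
\end{equation}

\emph{Step 2: sums and second coordinates.} For a nonzero integer $\alpha$, we have $E\|\alpha a\|=1/4$. Therefore (T3) and \eqref{eq:blr} imply that $\alpha_1=1$ and that all sum equations hold. By (T2) and \eqref{eq:blr}, $\|f_i(\sigma)-\sigma\alpha_i\|\le3\eta^{1/2}$. Thus there are integers $m_i$ with
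\begin{equation}\label{eq:second}
|\sigma\alpha_i-m_i-f_i(\sigma)|\le3\eta^{1/2}.
\end{equation}
In particular, $|\sigma\alpha_i-m_i|<3/4$. As $0<\sigma<1/4$, this forces $m_1=0$.

\emph{Step 3: determinants.} Consider an equation $\alpha_k=v_i\wedge v_j$. Put $\nu\coloneqq(\alpha_i,\alpha_j)$ and $m\coloneqq(m_i,m_j)$, so that $v_i\wedge v_j=\nu\wedge m$. We must show that the integer $\mu\coloneqq\alpha_k-\nu\wedge m$ is zero.

Let $\Psi\coloneqq F-N_\nu$, viewed as a map from $\T$ to $\T$. Subtract \eqref{eq:prog} from (T4) and \eqref{eq:shift} from (T5). The polynomials $P$ and $S$ are Lipschitz when all coordinates lie in $[-1,1]$, and each point of \eqref{eq:points} other than $\sigma$ is uniform on $\T$. So \eqref{eq:real} and \eqref{eq:second} give, for a constant $t$,
\begin{align}
E\,\|\Psi(a)-3\Psi(a+b)+3\Psi(a+2b)-\Psi(a+3b)\|&=O(\eta^{1/4}),\label{eq:cubic}\\
E\,\|\Psi(a+\sigma)-\Psi(a)-2\mu a-t\|&=O(\eta^{1/4}).\label{eq:defect}
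\end{align}
Write $\partial_h\Psi(a)\coloneqq\Psi(a+h)-\Psi(a)$, and fix $h,h',h''\in\R$. Take successive differences of the expression inside \eqref{eq:cubic} under the translations of $(a,b)$ by
\[
(h,-h),\qquad(h',-h'/2),\qquad(h'',-h''/3).
\]
They remove the second, third, and fourth terms, respectively. Each translation preserves the law of $(a,b)$, so the triangle inequality gives
\[
E\,\|\partial_{h''}\partial_{h'}\partial_h\Psi(a)\|=O(\eta^{1/4})\qquad\text{for all }h,h',h''.
\]
Let $g_h\coloneqq e(\partial_h\Psi)$. Averaging over $h',h''\in[0,1]$ shows that, for \emph{every} $h$,
\[
\sum_{\alpha\in\Z}|\hat g_h(\alpha)|^4=\int_0^1\!\!\int_0^1E\bigl[e(\partial_{h''}\partial_{h'}\partial_h\Psi(a))\bigr]\,dh'\,dh''\ge0.9 .
\]
Since $\sum_\alpha|\hat g_h(\alpha)|^2=1$, one of the numbers $|\hat g_h(\alpha)|^2$ is at least $0.9$. Hence $|\hat g_h(0)|^2$ never lies in $(0.1,0.9)$. This quantity equals $1$ at $h=0$, and it is continuous in $h$ because translation is continuous in $L^2(\T)$. It follows that $|\hat g_\sigma(0)|^2\ge0.9$. On the other hand, \eqref{eq:defect} gives $|\hat g_\sigma(2\mu)|^2\ge0.9$. Therefore $\mu=0$.

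\emph{Step 4: the displacement.} By Steps 2 and 3, the pairs $(\alpha_i,m_i)$ form a weak solution. By Lemma~\ref{lem:system}(a), its value $\theta$ lies in $(\rho,1/4)$. Let $\zeta(a)\coloneqq\langle f_2(a)-\alpha_2a\rangle$. By \eqref{eq:blr}, $\rP(|\zeta(a)|>1/40)\le1/4$. Thus, for each fixed $a$, at least half of all $b$ satisfy both $|\zeta(b)|\le1/40$ and $|\zeta(a+b)|\le1/40$. If $|\zeta(a)|>1/10$, then (T1) fails for each such $b$. Consequently,
\[
\rP\bigl(|\zeta(a)|>1/10\bigr)\le2\,\rej .
\]
Now observe that
\begin{equation}\label{eq:rot}
f_2(a+\sigma)-f_2(a)\equiv V\coloneqq\theta+\zeta(a+\sigma)-\zeta(a),\qquad E[V]=\theta .
\end{equation}
The nearest integer to $V$ is always at most $1$. It is $0$ when $|\zeta(a)|$ and $|\zeta(a+\sigma)|$ are both at most $1/10$, which fails with probability at most $4\,\rej$. Hence $D\ge E\langle V\rangle\ge\theta-4\,\rej$, and (b) follows.

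To prove (a), fix $\eta$ as above and take an exact solution. Let $f_i(a)$ be a nearest point of $\Sigma$ to $\langle\alpha_ia\rangle$. For each determinant equation, let $F(a)$ be a nearest point of $\Sigma$ to $\langle N_\nu(a)\rangle$. Without this rounding, (T1)--(T5) would all be integers. For (T4) and (T5), this is Lemma~\ref{lem:bracket}, since now $s=\langle\sigma\nu\rangle$ and $s\wedge(\sigma\nu)=N_\nu(\sigma)$. Rounding changes each expression by $O(1/K)$, so the table is always accepted if $K$ is large. Moreover, \eqref{eq:rot} holds with $|\zeta|\le1/K$ and $1/16<\theta<1/4$. Thus $\|V\|=V$ and $D=\theta$.
\end{proof}

\section{Approximation of Teams with Vector Observations and Noncomputability of the Rate}\label{sec:vector}

\subsection{The Team Associated with the Test}

Fix a system from Lemma~\ref{lem:system}. A table is a single Borel map from $[0,1)$ to a finite set $W$, which is a power of $\Sigma$. We define a team $\mathcal T_\sigma$ as follows. Agent~1 observes a uniform point $(a,b)$ of the unit square and chooses $u^1=(w_1,\ldots,w_7)\in W^7$. We read this action as a claim about the table at the points \eqref{eq:points}. Agent~2 observes $z_\iota$, where $\iota$ is independent and uniform on $\{1,\ldots,7\}$, and chooses $u^2\in W$. With $L\coloneqq7(1+1/\eta)$, the cost is
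\begin{equation}\label{eq:cost}
L\cdot1_{\{\text{the test rejects }u^1,\text{ or }u^2\ne w_\iota\}}+\|f_2(w_2)-f_2(w_1)\|,
\end{equation}
where $f_2(w)$ denotes the $f_2$-component of $w$. Note that the information structure is the same for all systems.

For each $\iota$, the square can be cut into finitely many triangles, with vertices over $\Q(\sigma)$, inside which $z_\iota$ is affine and the first check in (T3) depends only on the claimed symbol. No other check involves $(a,b)$ directly. Hence, for algebraic $\sigma$, the team $\mathcal T_\sigma$ is polyhedral of type $(2,1)$.

We also define a team $\mathcal T$ in which $\sigma$ is drawn uniformly from $(0,1/4)$ and shown to both agents. That is, $y^1=(\sigma,a,b)$ and $y^2=(\sigma,z_\iota)$, and the cost is again \eqref{eq:cost}. The same subdivision, now into tetrahedra, shows that $\mathcal T$ is polyhedral of type $(3,2)$ with rational data.

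\begin{proposition}\label{prop:value}
For every irrational $\sigma\in(0,1/4)$, the optimal cost of $\mathcal T_\sigma$ is $\rho$. The optimal cost of $\mathcal T$ is also $\rho$.
\end{proposition}

\begin{proof}
If both agents report truthfully from the table of Proposition~\ref{prop:test}(a), the cost is $\theta$. By Lemma~\ref{lem:system}(b), $J^*\le\rho$.

Conversely, take any $\underline\gamma$ and regard $\gamma^2$ as a table. Let $\delta$ be the probability that $\gamma^1(a,b)$ is rejected or differs from $(\gamma^2(z_1),\ldots,\gamma^2(z_7))$. Then $\rej\le\delta$. The first term of \eqref{eq:cost} has expectation at least $L\delta/7$, and the second has expectation at least $D-\delta$. By Proposition~\ref{prop:test}(b),
\[
J(\underline\gamma)\ge\frac{L\delta}7+\rho-\frac\delta\eta-\delta=\rho .
\]

For $\mathcal T$, the lower bound follows by conditioning on $\sigma$. For the upper bound, fix $\varepsilon>0$ and enumerate all integer assignments of the unknowns. For each irrational $\sigma$, let the agents use the first assignment that is an exact solution of value less than $\rho+\varepsilon$. This choice is Borel in $\sigma$, and its cost is at most $\rho+\varepsilon$.
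\end{proof}

\subsection{Consequences for the Finite Models}

Theorem~\ref{thm:syl} implies that every optimal cost is upper semicomputable. The next theorem shows that, beyond scalar observations, this is the only restriction apart from nonnegativity.

\begin{theorem}\label{thm:vector}
Let $\mathcal C$ be the class of polyhedral teams of type $(2,1)$ with data in $\Q(\sqrt2)$, or the class of polyhedral teams of type $(3,2)$ with rational data.
\begin{itemize}
\item[(a)] The optimal costs of the teams in $\mathcal C$ are exactly the nonnegative upper semicomputable numbers.
\item[(b)] No algorithm, given a team in $\mathcal C$, always outputs an $n$ with $J_n^*<J^*+1/16$. This remains true if $c_{\max}$ is at most the absolute constant $L+1$.
\item[(c)] There is a team in $\mathcal C$ such that, for every computable rate $(r_n)$, we have $J_n^*-J^*>r_n$ for all sufficiently large $n$.
\end{itemize}
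\end{theorem}

\begin{proof}
For the first class we use $\mathcal T_\sigma$ with $\sigma=\sqrt2/8$, and for the second we use $\mathcal T$.

(a) By Theorem~\ref{thm:syl}, $J^*$ is the infimum of the computable sequence $\lceil nJ_n^*\rceil/n$. Conversely, any positive upper semicomputable number is a positive rational multiple of such a number $\rho\in[1/16,1/8]$. Apply Proposition~\ref{prop:value} and rescale the cost. The zero cost function gives the value $0$.

(b) Given a Turing machine, consider the sequence whose $k$th term is $1/16$ if the machine halts within $k$ steps and $1/8$ otherwise. By Lemma~\ref{lem:system} and Proposition~\ref{prop:value}, we can compute a team in $\mathcal C$ with $c_{\max}\le L+1$ whose optimal cost is $1/16$ if the machine halts and $1/8$ if it does not. If $J_n^*<J^*+1/16$, the machine halts exactly when $J_n^*<1/8$. An algorithm for $n$ would therefore decide the halting problem.

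(c) Take the team whose optimal cost is the number $\rho_0$ of Theorem~\ref{thm:omega}. Let $n_k$ be the least $n$ with $r_n\le2^{-k}$, and put $M_k\coloneqq\min_{n\le n_{k+1}}J_n^*$. If $J_n^*-J^*\le r_n$ for some $n$ with $n_k\le n\le n_{k+1}$, then $\rho_0\in[M_k-2^{-k},M_k]$. These intervals can be computably enlarged to rational intervals of length at most $2^{1-k}$. By Theorem~\ref{thm:omega}, only finitely many of them contain $\rho_0$. Hence $J_n^*-J^*\le r_n$ for only finitely many $n$.
\end{proof}

Combining the scalar and vector cases gives the following classification.

\begin{theorem}\label{thm:main}
Fix $d_1,d_2\ge1$. For the class of two-agent polyhedral teams of type $(d_1,d_2)$ with algebraic data, the following are equivalent:
\begin{itemize}
\item[(i)] $d_1=d_2=1$;
\item[(ii)] an algorithm, given a team and a rational $\varepsilon>0$, outputs an $n$ with $J_n^*<J^*+\varepsilon$;
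\item[(iii)] every team has a computable optimal cost;
\item[(iv)] every team satisfies $J_n^*-J^*=O(1/\log n)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:scalar}, (i) implies the other three statements. Suppose that (i) fails. After exchanging the agents if necessary and appending coordinates equal to zero, the class contains every team of type $(2,1)$, with the same $J^*$ and $J_n^*$. Then (ii) fails by Theorem~\ref{thm:vector}(b), (iii) fails by Theorem~\ref{thm:vector}(a) applied to $\rho_0$, and (iv) fails by Theorem~\ref{thm:vector}(c).
\end{proof}

\begin{remark}
Theorem~\ref{thm:vector} is not a defect of uniform quantizers. For the team in (c), $J^*$ itself is not computable. Hence no computable sequence of valid lower bounds, from convex relaxations or any other source, converges to $J^*$. Otherwise these bounds and the numbers $J_n^*$ would together compute it.
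\end{remark}

\section{Conclusion}\label{sec:conc}

We determined when the asymptotic optimality of quantized policies can be made effective for two-agent polyhedral static teams with algebraic data. With two scalar observations, the worst-case error of the finite models has order $1/\log n$, with a computable constant. For every other pair of dimensions, a sufficient resolution cannot be computed, and some team has no computable rate. For rational data, our negative results require dimensions at least $(3,2)$, up to exchanging the agents, and the remaining nonscalar types are not settled here. We also leave open the case of more than two agents with scalar observations.

\end{document}
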